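# Polynomial Mixing of the Gibbs Sampler with Symmetry Swaps, Uniformly Through the Phase Transition of the Zero-Field Ising Model on the Two-Dimensional Torus

Claude

*Autonomous unpublished manuscript*

## Abstract

Reverse logistic regression and mixture reweighting require a sampler that mixes at every parameter value in the mixture. For the Ising model, Geyer used the Gibbs sampler with "symmetry swaps" and reported rapid mixing for all parameter values. We prove this for the zero-field model on the $n\times n$ torus, taking the swap to be reversal of all spins. From every starting state the sampler mixes in $n^C$ steps, with one exponent $C$ for all parameter values in any bounded interval $[0,\theta_{\max}]$. The parameter may approach the critical point at any rate as $n$ grows. The exponent depends only on $\theta_{\max}$ and is not computed.

The main tool is an inequality showing that a nearly stationary distribution on a cylinder remains nearly stationary when half of the cylinder is resampled. It is derived from an irreversible sampler in which information travels in only one direction, and its constant does not deteriorate at the critical point.

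It follows that reverse logistic regression and mixture reweighting, applied to this sampler, estimate the whole log likelihood on $[0,\theta_{\max}]$ in polynomial time.

## 1 INTRODUCTION

Monte Carlo likelihood inference over a wide range of parameter values proceeds by sampling several distributions in the model, estimating their normalizing constants, and reweighting the pooled sample (Geyer 1994). The asymptotic theory takes the convergence of the samplers for granted. Whether the calculation can be finished depends on the slowest of them.

Geyer's example is the Ising model on the torus $(\mathbb Z/n\mathbb Z)^2$. A state $x$ assigns a spin $x_i=\pm1$ to each site and has probability

$$\pi_\theta(x)=\frac{e^{\theta t(x)}}{c(\theta)},\qquad t(x)=\sum_{\{i,j\}}x_ix_j, \tag{1}$$

the sum running over pairs of nearest neighbors. His parameter values lie on both sides of the critical point $\theta_c=\frac12\log(1+\sqrt2)$. Above $\theta_c$ the Gibbs sampler needs exponentially many steps to pass between the plus and minus phases. He therefore added symmetry swaps (Geyer 1991) and stated that the resulting sampler mixes rapidly for all parameter values.

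There are two difficulties in proving this. First, reversing all spins does nothing to an interface between the phases. The single-site updates must remove every droplet and every stripe that winds around the torus. Second, the parameter values in the mixture must become more closely spaced as $n$ grows, so bounds for each fixed $\theta$ are not enough. One needs a single bound that holds as $\theta-\theta_c$ passes through every scale between $1/n$ and 1.

Polynomial mixing on the torus is known for fixed $\theta<\theta_c$ (Martinelli, Olivieri and Schonmann 1994) and at $\theta_c$ (Lubetzky and Sly 2012). For fixed $\theta>\theta_c$, rapid convergence is known from special starting states: a random constant state (Gheissari and Sinclair 2023) or strongly biased independent spins (Gheissari and Sly 2026). Both papers point to interfaces as the obstacle for general starting states. For a square with plus boundary, Ganguly and Gheissari (2026) proved a polynomial bound for each fixed $\theta>\theta_c$, with an exponent depending on $\theta$, improving on Lubetzky, Martinelli, Sly and Toninelli (2013). Choi (2026) analyzes spin reversal on star graphs. Jerrum and Sinclair (1993) and Guo and Jerrum (2018) give polynomial bounds at all temperatures for different chains, which act on subgraphs or clusters.

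Theorem 1 below deals with both difficulties. We know of no published polynomial bound for this sampler from arbitrary starting states above $\theta_c$, even for fixed $\theta$.

## 2 SYMMETRY SWAPS

### 2.1 Convergence

Let $P_i$ resample the spin at $i$ from its conditional distribution, and let $P$ be the average of the $P_i$. One step of the *Gibbs sampler with symmetry swaps* applies $P$ and then replaces $x$ by $-x$ with probability one half. The two operations commute. The spectral gap of the sampler is therefore the gap of $P$ on *even* functions, those with $g(-x)=g(x)$.

**Theorem 1** *For every $0<\theta_{\max}<\infty$ there is a constant $C$ such that, for all $n\ge3$ and $0\le\theta\le\theta_{\max}$, the Gibbs sampler with symmetry swaps for (1) has spectral gap at least $n^{-C}$. From every starting state it is within $\epsilon$ of $\pi_\theta$ in total variation after $n^C\log(2/\epsilon)$ steps, for $0<\epsilon<1$.*

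All proofs are in the Appendix. For even $n$ the theorem also holds for $-\theta_{\max}\le\theta\le0$, by reversing the spins on one color of the checkerboard.

### 2.2 The Directed Sampler

Let $e_1,e_2$ be the unit vectors, let $x^i$ be $x$ with spin $i$ reversed, and put $\nabla_ig(x)=g(x^i)-g(x)$. Künsch (1984) observed that the Ising model is stationary for the process that reverses spin $i$ at rate

$$r_i(x)=\exp\{-2\theta x_i(x_{i+e_1}+x_{i+e_2})\}; \tag{2}$$

see also Godrèche and Bray (2009). Here a spin consults only its neighbors to the north and east. We use this process as a device for studying the Gibbs sampler.

Consider the cylinder $\mathbb Z^2/v\mathbb Z$, where $\max(|v_1|,|v_2|)\ge3$. After reflecting an axis we may assume $v_1v_2\le0$, so that the height $\ell(i)=|v_2|i_1+|v_1|i_2$ is well defined. The cylinder has a unique Gibbs measure $\pi$. Call a set $U$ of sites *upstream* if it is closed under adding $e_1$ and $e_2$ and lies between two sets of the form $\{\ell\ge r\}$.

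**Theorem 2** *Let $\theta\ge0$, let $f\ge0$ depend on finitely many spins of the cylinder, and let $f_U$ be its conditional expectation under $\pi$ given the spins in an upstream set $U$. Then*

$$\sum_i\pi\big[(\nabla_i\sqrt{1+f_U})^2\big]\le e^{8\theta}\log(1+\max f)\sum_i\pi|\nabla_if|. \tag{3}$$

*The same holds if the complement of $U$ is upstream.*

The sum on the right is small when the measure $f\pi$ is nearly invariant under every Gibbs update. Conditional expectation does not usually preserve this property in a strongly dependent model.

## 3 REWEIGHTING MIXTURES

Let $\theta_1,\dots,\theta_m$ be equally spaced from 0 to $\theta_{\max}$, with $m=\lceil\theta_{\max}n^2\rceil+1$. Run the sampler for $N$ steps at each $\theta_j$, from arbitrary starting states, obtaining $X_{1j},\dots,X_{Nj}$. With $h_\theta=e^{\theta t}$, the reverse logistic regression estimate $\hat\eta$ maximizes

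$$l(\eta)=\sum_{j,k}\log p_j(X_{kj},\eta),\qquad p_j(x,\eta)=\frac{h_{\theta_j}(x)e^{\eta_j}}{\sum_rh_{\theta_r}(x)e^{\eta_r}}.$$

The mixture estimate of $c(\theta)$, up to a constant factor, is

$$\hat c(\theta)=\sum_{j,k}\frac{h_\theta(X_{kj})}{\sum_rh_{\theta_r}(X_{kj})e^{\hat\eta_r}}.$$

**Theorem 3** *There is a constant $C$, depending only on $\theta_{\max}$, such that if $n\ge3$, $0<\epsilon,\alpha<1$, and $N\ge n^C/(\epsilon^2\alpha)$, then with probability at least $1-\alpha$*

$$\sup_{0\le\theta\le\theta_{\max}}\left|\log\frac{\hat c(\theta)}{\hat c(0)}-\log\frac{c(\theta)}{c(0)}\right|\le\epsilon.$$

Since $c(0)=2^{n^2}$, this gives the log likelihood on the whole interval for every possible data set at once.

## 4 EXAMPLE

Geyer (1994) takes $n=32$ and seven parameter values from 0.365 to 0.485, while $\theta_c\approx0.4407$. Above $\theta_c$ the correlation length is, up to a constant factor, $\xi=1/(\theta-\theta_c)$. At his three largest values, $\xi$ is about 232, 41 and 23. The example thus belongs to the regime in which $\xi$ cannot be treated as a constant while $n$ grows. Theorem 1 covers this regime, but its constant is not explicit, so it does not certify the run lengths used there.

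## 5 DISCUSSION

On any bounded range of nonnegative parameter values, passage between the two phases is the only mode of the Gibbs sampler on the torus that can take more than polynomial time. Removing it makes the whole Monte Carlo likelihood calculation polynomial.

The proof is confined to two dimensions and zero field, the setting in which (2) preserves the model. In three dimensions, flat interfaces are expected to make the sampler exponentially slow at low temperature (Gheissari and Sinclair 2023, Remark 1.3). We have not determined the best exponent, nor shown that it can be taken independent of $\theta_{\max}$.

## APPENDIX: PROOFS

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on $\theta\in[0,\theta_{\max}]$. Put $s=\sinh2\theta$, and put $\xi=\infty$ if $\theta\le\theta_c$. Distances are in the maximum norm, boxes are squares, and $\|\cdot\|$ is the total variation norm. A *plus box* has all outside spins fixed at $+1$. We use freely that Gibbs updates preserve stochastic order.

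**Contours.** Add the southwest–northeast diagonal to each unit square. The dual of this triangulation is a hexagonal lattice with one hexagon for each site. Give a dual edge weight $e^{-2\theta}$ if it crosses a lattice edge and weight 1 if it crosses a diagonal. The dual edges separating opposite spins form vertex-disjoint cycles, the *contours*. The probability of a state is proportional to the product $w$ of the weights of these edges.

For a finite subgraph $G$, let $Z_A(G)$ be the sum of $w$ over edge sets whose set of odd-degree vertices is $A$. Write $Z=Z_\emptyset$ and $\langle A\rangle_G=Z_A(G)/Z(G)$, omitting $G$ for the whole plane. Let $\lambda_G$ be the law proportional to $w$ on edge sets with no odd vertex. The graph $G\setminus\gamma$ is $G$ without the vertices of $\gamma$.

For a box $B$, let $G_B$ be the union of its hexagons. Given the spins outside $B$, the contour edges in $G_B$ have law proportional to $w$, with a fixed set $A$ of odd vertices on the boundary. They form disjoint paths pairing $A$, called *strands*, and cycles, called *loops*. Given the strands, the loops have law $\lambda$ on the rest of $G_B$. Likewise, in a plus box or a cylinder the contours have law $\lambda$, and given that $\gamma$ is a contour, the others have law $\lambda$ on the complement of $\gamma$. For the cylinder, $\lambda$ is the limit from finite graphs.

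**Known results.** We use six.

(A) Contracting the edges of weight 1 makes $\langle A\rangle_G$ a correlation of the dual Ising model. By the Griffiths inequalities it increases with $G$, and $\langle A\triangle A'\rangle_G\ge\langle A\rangle_G\langle A'\rangle_G$.

(B) Draw an edge set with odd vertices $A$ with probability proportional to $w$. *Thicken* it by adding each other edge independently with probability equal to its weight. The result has the law of the free dual random-cluster measure $\phi_G$, with $q=2$, conditioned on the increasing event that every cluster contains an even number of points of $A$. Given the result, the original set is uniform among its subsets with odd vertices $A$ (Grimmett and Janson 2009; Aizenman, Duminil-Copin, Tassion and Warzel 2019). The measure $\phi_G$ satisfies the FKG inequality, increases with the graph and the boundary condition, and joins $a$ to $b$ with probability $\langle a,b\rangle_G$ (Grimmett 2006).

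(C) Let $\theta>\theta_c$. Then $\langle0,y\rangle\le e^{-\tau(y)}$ and $-k^{-1}\log\langle0,ky\rangle\to\tau(y)$, where

$$\tau(y)=\max\{u\cdot y:\ \cosh u_1+\cosh u_2\le s+1/s\} \tag{4}$$

(Pfister and Velenik 1999; Beffara and Duminil-Copin 2012). Scaled by $\xi$, the sets of $u$ in (4) are smooth and strictly convex, and they tend to a disc as $\theta\downarrow\theta_c$. Hence $\xi\tau$ is comparable to the maximum norm and strictly convex, uniformly in $\theta$.

If $S$ is the boundary of a box of radius $r$ about 0, then $\langle0,y\rangle\le\sum_{z\in S}\langle0,z\rangle\langle z,y\rangle$ for $y$ outside the box (Simon 1980). By the refinement of Lieb (1980), under any boundary condition

$$\phi(0\text{ is joined to }S)\le C\sum_{z\in S}\langle0,z\rangle\le Cre^{-cr/\xi}. \tag{5}$$

(D) A rectangle of bounded aspect ratio with sides at most $c\xi$ is crossed lengthwise with probability at least $c$ under its own free measure $\phi$ (Duminil-Copin, Hongler and Nolin 2011; Duminil-Copin, Garban and Pete 2014). The case $\theta<\theta_c$ follows by monotonicity. In a box $B$ of side $r\ge2$, points $a$ and $b$ can be joined using $O(\log r)$ crossings of dyadic sizes near the ends and $O(|a-b|/\xi)$ crossings in between. So FKG gives

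$$\langle a,b\rangle_{G_B}\ge r^{-C}e^{-C|a-b|/\xi}. \tag{6}$$

(E) In any finite Ising ferromagnet with arbitrary external fields, changing a fixed spin from $-1$ to $+1$ raises the mean of another spin by at most twice their correlation in zero field (Ding, Song and Sun 2023).

(F) On the cylinder with $v=(l,0)$, the law of one row is the square of the positive unit eigenvector of $V=V_1^{1/2}V_2V_1^{1/2}$. Here $V_1=\exp(\theta\sum\mathsf Z_j\mathsf Z_{j+1})$, $V_2=\exp(\theta^*\sum\mathsf X_j)$, $\tanh\theta^*=e^{-2\theta}$, and $\mathsf X_j,\mathsf Z_j$ are Pauli matrices. The operator

$$\mathcal H=\cosh2\theta\sum_j\mathsf Z_j\mathsf Z_{j+1}+\frac1s\sum_j(\cosh^2\theta-\sinh^2\theta\,\mathsf Z_{j-1}\mathsf Z_{j+1})\mathsf X_j$$

commutes with $V$. On even vectors its eigenvalues have the form $\sum_k\pm\sinh\gamma_k$, the largest having all signs positive. Here $k$ runs over the odd multiples of $\pi/l$ modulo $2\pi$, and $\cosh\gamma_k=s+1/s-\cos k$. Indeed, Schultz, Mattis and Lieb (1964) factor $V$ over pairs $\pm k$, and $\mathcal H$ is twice the sum of the traceless parts of the factors; see also Suzuki (1971).

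For $\theta\ge\theta_c$, the off-diagonal entries of $\mathcal H$ are nonnegative and bounded, and its gap on even vectors is at least $c/l$. Conjugating by the positive eigenvector gives, for every even function $g$ of one row,

$$\operatorname{Var}g\le Cl\sum_i\pi[(\nabla_ig)^2]. \tag{7}$$

**Proof of Theorem 1.** If the gap were smaller than every power of $n$, some time average would be nearly invariant under each Gibbs update, yet far from equilibrium even after symmetrization. We show that such a measure has no long contour. Long contours stay apart, so one of them can be copied by itself to a cylinder. There Theorem 2, whose proof is independent of this one, shows that it cannot remain in a bounded region. But a winding contour is confined by its neighbor, and a contractible contour is confined by monotonicity.

The first lemma extends the block recursion of Lubetzky and Sly (2012).

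**Lemma 1** *On a torus of side $r$, or a box of side $r$ with any boundary spins, the Gibbs sampler has inverse gap and mixing time at most $Cr^Ce^{Cr/\xi}$.*

*Proof.* Let $R$ be a product of two intervals or circles, of bounded aspect ratio, with longer side $l$. Cover it by pieces $R_1,R_2$ that are about three quarters as long in that direction. The sets $D=R\setminus R_2$ and $D'=R\setminus R_1$ are separated by the overlap, which consists of one or two bands of thickness at least $cl$.

Let $W(a,a')$ be the partition function of the overlap given spins $a$ on $D$ and $a'$ on $D'$. By FKG, $\log W$ has nonnegative mixed differences. Therefore

$$0\le\log\frac{W(a,a')W(-,-)}{W(a,-)W(-,a')}\le4J,$$

where $4J$ is the value when $a$ and $a'$ are all plus.

If $D$ and $D'$ are contracted to single spins, $J$ is their effective coupling. Apply (E), with a field at $D'$ chosen to cancel its bias. It shows that $\tanh J$ is at most the probability that $D$ and $D'$ are joined in the primal random-cluster model without fields. This connection is prevented by a dual path across each band, or around it if the band is periodic. Such paths can be built from $O(1+l/\xi)$ of the crossings in (D). Hence $e^{-4J}\ge ce^{-Cl/\xi}$.

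The conditional laws of $a'$ given $a$ have a common component of mass $e^{-4J}$. So the maximal correlation of $a$ and $a'$ is at most $1-ce^{-Cl/\xi}$, and

$$\operatorname{Var}g\le Ce^{Cl/\xi}\big(E\operatorname{Var}_{R_1}g+E\operatorname{Var}_{R_2}g\big),$$

where $\operatorname{Var}_{R_k}$ is conditional on the spins outside $R_k$. Iterate down to bounded size. There are $O(\log r)$ levels, whose lengths sum to $O(r)$. This bounds the inverse gap, and the mixing time is larger by a factor of at most $Cr^2$. $\square$

For the same reason, the second assertion of Theorem 1 follows from the first. Suppose the first is false. Then along some sequence $n\to\infty$, with $\theta=\theta_n$, the gap is *negligible*, meaning $O(n^{-K})$ for every $K$. By Lemma 1, $\theta>\theta_c$ and $n/(\xi\log n)\to\infty$. From now on everything is indexed by this sequence. A quantity that is not negligible is at least $n^{-C}$ on a subsequence, to which we pass.

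A *scale* is a sequence $L=o(n)$ with $L/(\xi\log n)\to\infty$. For any scale, $e^{-cL/\xi}$ is negligible and powers of $n$ are $e^{o(L/\xi)}$. For any negligible $\delta$, the product $\delta e^{CL/\xi}$ is negligible if $L/(\xi\log n)$ grows slowly enough.

**Lemma 2** *Let $L$ be a scale and $S$ a set of at most $n^C$ vertices. Under $\lambda_G$, a loop of diameter at least $L$ meets $S$ with negligible probability. If $G$ and $G'$ coincide within distance $L$ of $S$, then the laws of the loops meeting $S$ differ negligibly. The same holds for thickened clusters. All bounds are uniform in the graphs.*

*Proof.* For clusters the first claim is (5). For the second, couple each of $\phi_G$ and $\phi_{G'}$ monotonically with the free measure on the common part, exploring the clusters of the boundary first. The clusters of $S$ agree unless $S$ is joined to the boundary. The claims for loops follow from (B). $\square$

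The next lemma is a version, uniform near $\theta_c$, of an estimate of Coquille and Velenik (2012).

**Lemma 3** *There is a constant $0<\varepsilon<1/10$ such that, for every scale $L$ and uniformly in the spins outside a box $B$ of radius $L$, the probability that two different strands come within $\varepsilon L$ of the center is negligible.*

*Proof.* We first show that, uniformly in $a$ and $b$,

$$\langle a,b\rangle_{G_B}\ge\exp\{-\tau(a-b)-o(L/\xi)\}. \tag{8}$$

Begin with $\langle0,y\rangle$ in the plane, for $|y|\le L$. If $|y|=o(L)$, use (6). Otherwise let $u$ attain the maximum in (4), and let $S$ be the boundary of the box about 0 through $y$. Then $\sum_{z\in S}\langle0,z\rangle e^{u\cdot z}\ge1$. If not, iterating Simon's inequality would make $\langle0,ky\rangle e^{k\tau(y)}$ decay exponentially in $k$.

So some $z\in S$ has $\langle0,z\rangle\ge e^{-u\cdot z}/|S|$. This forces $\tau(z)-u\cdot z\le\log|S|=o(L/\xi)$, and hence $|z-y|=o(L)$ by strict convexity. Now (A) and (6) give the bound in the plane.

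In the box, fix a small $\beta>0$ and use (6) to move $a$ and $b$ to distance $\beta L$ from the boundary. Join the new points by $O(\beta^{-2})$ steps of length at most $\beta^2L$ along a straight line. For each step, the coupling in Lemma 2 shows that the correlations in the box and in the plane differ by at most $n^Ce^{-c\beta L/\xi}$. This is small relative to the latter. Multiplying by (A) and letting $\beta\to0$ proves (8).

Center $B$ at 0. Cut each of the two strands by deleting an edge near the center. This leaves four disjoint paths $\gamma_k$, from boundary points $a_k\in A$ to points $b_k$ within $\varepsilon L+2$ of 0. Put $A'=A\setminus\{a_1,\dots,a_4\}$ and $G=G_B$. For given endpoints, the total weight of such configurations is at most

$$\sum_{\gamma_1,\dots,\gamma_4}\prod_kw(\gamma_k)\,Z_{A'}\Big(G\setminus\bigcup_k\gamma_k\Big)\le Z(G)\langle A'\rangle_G\prod_k\langle a_k,b_k\rangle.$$

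To see the inequality, remove $A'$ by (A). Then sum out the paths one at a time, using $\sum_\gamma w(\gamma)Z(G'\setminus\gamma)\le Z_{\{a,b\}}(G')\le\langle a,b\rangle Z(G')$.

Label the points so that $a_1$ and $a_2$ make an angle of at most $\pi/2$. Then $\tau(a_1-a_2)\le\tau(a_1)+\tau(a_2)-cL/\xi$. The normalizing constant satisfies

$$Z_A(G)\ge Z(G)\langle A'\rangle_G\langle a_1,a_2\rangle_G\langle a_3,a_4\rangle_G.$$

By (C) and (8), the probability is at most $\exp\{(-c+C\varepsilon+o(1))L/\xi\}$. There are only polynomially many choices of endpoints. $\square$

*Nearly Gibbs measures.* The *defect* of a finite measure $\nu$ at site $i$ is

$$\delta_i(\nu)=\|\nu P_i-\nu\|=\sum_x|\nu(x)q_i(x)-\nu(x^i)q_i(x^i)|,$$

where $q_i(x)\ge c$ is the probability that $P_i$ reverses the spin. For $\nu=f\pi$, the defect is comparable to $\pi|\nabla_if|$. Call $\nu$ *nearly Gibbs* if its largest defect is negligible. We need two properties.

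First, on a domain of $M\le n^C$ sites, every time average $T^{-1}\sum_{k<T}\nu_0P^k$ with $1/T$ negligible is nearly Gibbs. The relative entropy of $\nu_0$ is at most $CM$, and $P_i$ reduces relative entropy by at least $\delta_i^2/2$. Convexity then gives $\delta_i^2\le CM^2/T$ for the time average. This use of entropy follows Holley and Stroock (1977) and Liu, Mohanty, Raghavendra, Rajaraman and Wu (2024).

Second, let $P_B$ resample a box $B$. If $\nu$ is nearly Gibbs and the scale $L$ grows slowly enough, then

$$\|\nu P_B-\nu\|\text{ is negligible, uniformly over boxes of radius at most }20L. \tag{9}$$

Indeed, by Lemma 1, some number $T\le n^Ce^{CL/\xi}$ of random updates in $B$ halves the norm of $\nu-\nu P_B$. These updates move $\nu$ by at most $T\max_i\delta_i$.

Write $\pi(\cdot\mid\gamma)$ for $\pi$ given that $\gamma$ is a contour.

**Lemma 4** *Let $L$ be a scale. On a cylinder with $n\le|v|\le n^C$, there is no nearly Gibbs probability measure $\rho=\sum_\gamma a(\gamma)\pi(\cdot\mid\gamma)$, with $a\ge0$, in which every $\gamma$ has diameter at least $L$ and lies within distance $n^C$ of the origin.*

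*Proof.* The density $f=d\rho/d\pi$ is even, depends on polynomially many spins, and satisfies $\log\max f\le n^C$. By Theorem 2 and the Cauchy–Schwarz inequality, $f_U\pi$ is nearly Gibbs, uniformly over upstream sets $U$.

Suppose first that $v$ is not parallel to an axis, so that both $e_1$ and $e_2$ strictly increase the height. Start with a set $\{\ell\ge r\}$ containing all the spins on which $f$ depends. Remove sites one at a time in order of increasing height. Each set obtained is upstream, and on removing $i$ from $U$,

$$|f_U-f_{U\setminus\{i\}}|\le|\nabla_if_U|.$$

After polynomially many removals, $U$ is at distance at least $n$ from every $\gamma$, and $\pi|f-f_U|$ is negligible.

Now $f_U$ depends only on the boundary spins of $U$. The spins in a band containing that boundary are determined, up to a common sign, by the contours there. So $\pi|f_U-1|$ is negligible by Lemma 2. Thus $\rho$ differs negligibly from $\pi$. But under $\pi$, the probability that any of the $\gamma$ is a contour is negligible, a contradiction.

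Suppose next that $v$ is horizontal, the vertical case being symmetric. Condition $f$ on rows $k$ and above, and then on rows $k$ and below. By the Markov property the result is $f_k$, the conditional expectation given row $k$. Two applications of Theorem 2 show that $f_k\pi$ is nearly Gibbs. Applying (7) to $\sqrt{f_k}$ shows that $\pi|f_k-1|$ is negligible. In particular, each pair of horizontal neighbors disagrees with the same probability under $\rho$ and $\pi$, up to negligible error.

Choose a scale $L'\le L$ satisfying (9) for $\rho$, and a box $B$ of radius $L'$. Under $\rho P_B$, the law of the thickened contours is a mixture of measures $\phi(\cdot\mid F)$, where $\phi=\phi_{G_B}$ and $F$ is increasing. Let $d(e)\ge0$ be the excess probability of edge $e$ over its probability under $\phi$. By the preceding paragraph and Lemma 2, $d(e)$ is negligible when $e$ crosses a horizontal edge in the central half of $B$.

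Let $e'$ cross a vertical edge at the same site as $e$. Conditioning on the state of $e'$ and using FKG gives

$$d(e)\ge d(e')\,\{\phi(e\text{ open}\mid e'\text{ open})-\phi(e\text{ open}\mid e'\text{ closed})\}.$$

The expression in braces is at least $c$. Indeed, with probability at least $c$ the other two sides of the dual square are open and all other edges at its corners are closed, and then $e'$ changes the conditional probability of $e$ by a constant.

So every excess in the central half is negligible. By monotone coupling, the thickened contours there differ negligibly in law from $\phi$. A contour of diameter at least $L$ therefore passes the center of $B$ with negligible probability. Summing over centers gives a contradiction. $\square$

*Copying a contour.* Let $\nu$ be a nearly Gibbs probability measure on the torus, and let $L$ satisfy (9). Write $B_i$ for the box of radius $L$ about $i$. Call a state *good* if no contour has diameter in $[L/10,10L]$ and, for every $i$, at most one strand of $B_i$ comes within $\varepsilon L$ of $i$. Contours of diameter greater than $10L$ are *long*. By (9) and Lemmas 2 and 3, $x$ is good except with negligible probability. Since the defects are negligible, the same is true of $x^i$.

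Suppose that $x$ and $x^i$ are good and that a long contour $\gamma$ of $x$ meets the hexagon of $i$. Reversing spin $i$ replaces the one nearby strand by another with the same ends, which also meets the hexagon. So $\gamma$ becomes a homotopic long contour $\gamma'$, and all other long contours are unchanged.

These statements also apply to a plus box, provided that contours of diameter at least $L/10$ come within $50L$ of its boundary with negligible probability. We then include their absence there in the definition of good, and use only boxes $B_i$ that lie inside the domain.

Call the domain of $\nu$ the *source*. A *copy* of $\gamma$ is a cycle $\tilde\gamma$ in a *target* domain that maps one-to-one onto $\gamma$. When the source is the torus, the target will be a covering cylinder or a plus box in the covering plane. When the source is a box, the target will be a cylinder containing it. Sites near a copy are identified with their images.

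Let $0\le\chi(\tilde\gamma,x)\le n^C$ depend on $x$ only through its long contours. Suppose it vanishes unless $\tilde\gamma$ is a copy of one of them, lying within $n^C$ of the origin and at least $2L$ from any boundary of the target. With $\pi$ the Gibbs measure of the target, define

$$\rho=\sum_{x\text{ good}}\ \sum_{\tilde\gamma}\nu(x)\,\chi(\tilde\gamma,x)\,\pi(\cdot\mid\tilde\gamma). \tag{10}$$

Call a target site $i$ *neutral* if $\chi(\tilde\gamma,x)=\chi(\tilde\gamma',x^i)$ whenever $x$ and $x^i$ are good and $\tilde\gamma$ is a copy of a long contour that meets the hexagon of $i$.

**Lemma 5** *The defects of $\rho$ at neutral sites are uniformly negligible.*

*Proof.* Terms of (10) in which $\tilde\gamma$ misses the hexagon of $i$ are invariant under $P_i$. Let $\rho_i$ be the sum of the other terms, and let $K$ be the union of the contours meeting the hexagon.

Reversing spin $i$ replaces $K$ by its symmetric difference with the hexagon. The remaining contours have the same conditional law given either value of $K$, and $q_i$ depends only on $K$. So the defect of $\rho_i$ equals that of the measure it induces on $K$.

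Compare this with the measure induced on the copy of $K$ by $\chi\nu$. Replace $\nu$ by $\nu P_{B_i}$, and condition on the outside spins and the strands. This fixes the long contours, hence $\tilde\gamma$ and $\chi$. Except with negligible probability, only one strand is near $i$. The loops then have law $\lambda$ on a graph that coincides, within $\varepsilon L$ of $i$, with the complement of $\tilde\gamma$ in the target. By Lemma 2, the two measures on $K$ differ negligibly.

The map from $x$ to $K$ commutes with reversal of spin $i$, and $i$ is neutral. So the second measure has defect at most $n^C\{\delta_i(\nu)+\nu(x\text{ or }x^i\text{ is not good})\}$. $\square$

*Winding contours.* Return to $\nu$ on the torus, and suppose that noncontractible contours have nonnegligible probability. Disjoint noncontractible cycles have a common period $\pm v\in n\mathbb Z^2$, with $v/n$ primitive and $|v|\le2n^2$. Their number is even, because the contours together bound the plus region. Fix a $v$ that occurs with nonnegligible probability, and take $\mathbb Z^2/v\mathbb Z$ as the target.

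The copies of a cycle $\gamma_0$ of period $v$ divide the target into open annuli, each mapping one-to-one onto the torus minus $\gamma_0$. For each $\gamma_0$, fix one such annulus within distance $n^C$ of the origin. For a copy $\tilde\gamma$ of a contour of period $v$, let $\chi(\tilde\gamma,x)$ count the contours $\gamma_0$ of $x$ whose chosen annulus contains $\tilde\gamma$.

Between good states, a reversal that moves $\gamma$ leaves every other $\gamma_0$ unchanged, and $\tilde\gamma$ stays in the same annulus. So every site is neutral. The measure (10) has nonnegligible mass. Once normalized, it is nearly Gibbs by Lemma 5, contradicting Lemma 4.

*Contractible contours.* Suppose that long contractible contours have nonnegligible probability. Take as target the plus box of radius $R=n^6$, and let $\chi$ indicate that the copy lies within $R/2$ of the origin. Every site farther than $2L$ from the square $|i|=R/2$ is neutral.

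Let $\rho_0\le\rho$ be the part of (10) coming from copies within $2n^2$ of the origin. Every contractible contour has such a copy, so $\rho_0$ has nonnegligible mass. Let $Q$ be the box of radius $3n^2$, and let $\pi_Q$ be $\pi$ given that all spins in $Q$ are minus. The density of $\rho_0$ depends only on spins in $Q$, so the normalized $\rho_0$ stochastically dominates $\pi_Q$. It continues to do so under the Gibbs sampler, by comparison with the stationary sampler in which $Q$ is frozen.

We have $\pi(Q\text{ is minus})\ge e^{-Cn^4}$. By (5), the $\pi$-probability of a contour of diameter at least $R/10$ is at most $n^Ce^{-cn^5}$. Hence, under $\pi_Q$, the outermost contour around $Q$ has diameter less than $R/10$ except with negligible probability. Outside this contour Lemma 2 applies. So for any scale $L'$,

$$\pi_Q(\text{a minus cluster of diameter at least }L'\text{ reaches beyond }R/5)\text{ is negligible}. \tag{11}$$

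Clusters here are taken in the triangulation, so every contour has a minus cluster running along it. The event in (11) is decreasing, so the bound holds at every time for the sampler started from the normalized $\rho_0$.

Let $\mathcal K$ be the set of states in which a contour of diameter at least $L$ reaches beyond $R/4$. At a site that is not neutral, $\rho P_i-\rho$ is supported on $\mathcal K$, since reversing one spin cuts a long contour into at most three arcs. By Lemma 5, $\rho P-\rho$ has negligible norm $\delta$ outside $\mathcal K$. If $\tilde P$ is $P$ killed on entering $\mathcal K$, induction gives

$$\|(\rho_0\tilde P^k-\rho)_+\|\le k\delta.$$

By (11), the probability of killing at any one step is negligible. Also, every state charged by $\rho$ has a long contour.

Choose $T$ with $1/T$ negligible, growing so slowly that both errors remain negligible when multiplied by $T$. Let $\mu$ be the time average over $T$ steps from the normalized $\rho_0$. Then $\mu$ is nearly Gibbs, has a long contour except with negligible probability, and satisfies (11).

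Now use $\mu$ as the source, with a scale $L'\le L$ satisfying (9). Take as target the cylinder with $v=(10R,-10R)$, and put $\chi=1$ for the unique copy of each long contour. Every site is neutral, so Lemmas 5 and 4 again give a contradiction.

*Completion.* We have shown that, under any nearly Gibbs $\nu$ on the torus, all contours have diameter less than $L/10$ except with negligible probability. In such a state, the sites not enclosed by any contour share one spin, the *sea*. Two such states that differ at one site have the same sea. Condition $\nu$ on these states, and reverse those whose sea is minus. The resulting measure $\nu'$ is nearly Gibbs and has the same symmetrization as $\nu$, up to negligible error.

Under $\nu'$, no strand of $B_i$ comes within $L/2$ of $i$, and $x_i$ is $-1$ raised to the number of loops of $B_i$ surrounding $i$. By (9) and Lemma 2, $\nu'(x_i)$ differs negligibly from the mean $m_L$ of the central spin in a plus box of radius $L$. By Lemma 2 again, $m_L$ changes negligibly with the choice of scale.

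Let $\mu^+$ be the time average from the all-plus state, over a time $T$ with $1/T$ and $T\max_i\delta_i(\nu')$ negligible. By (9) and monotonicity in the boundary spins, $\mu^+(x_i)$ exceeds $m_L$ at most negligibly. But $\mu^+$ stochastically dominates the time average from $\nu'$, which is negligibly far from $\nu'$. Ordered measures whose spin means differ negligibly are negligibly far apart. Hence $\|\mu^+-\nu'\|$ is negligible.

The same argument applies to $\pi_\theta$ in place of $\nu$, with a common choice of $T$. So the symmetrization of $\nu$ differs negligibly from $\pi_\theta$.

Finally, let $g$ be an even eigenfunction of $P$ with mean zero and eigenvalue $1-\zeta$, where $\zeta$ is the gap, assumed negligible. Normalize it so that $g(x_0)=\max|g|=1$. The time average $\nu$ from $x_0$ over $\lfloor1/\zeta\rfloor$ steps is nearly Gibbs, so $\nu(g)$ is negligible. Yet $\nu(g)\ge(1-\zeta)^{1/\zeta}\ge1/4$. This contradiction proves the theorem.

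**Proof of Theorem 2.** Define $r_i^*$ as in (2), with $-e_1,-e_2$ in place of $e_1,e_2$. Put $\mathcal L=\sum r_i\nabla_i$ and $\mathcal L^*=\sum r_i^*\nabla_i$. For functions $f,g$ of finitely many spins, the change of variable $x\to x^i$ gives

$$\pi[f(x)r_i(x)g(x^i)]=\pi[g(x)r_i^*(x)f(x^i)].$$

Summing over a large band $I=\{|\ell|\le r\}$,

$$\pi(f\mathcal Lg)-\pi(g\mathcal L^*f)=\pi\Big[fg\sum_{i\in I}(r_i^*-r_i)\Big]. \tag{12}$$

Now

$$r_i=\cosh^22\theta-s\cosh2\theta\;x_i(x_{i+e_1}+x_{i+e_2})+s^2x_{i+e_1}x_{i+e_2}.$$

Each lattice edge and each northwest–southeast diagonal occurs once among the $r_i$ and once among the $r_i^*$. So the sum in (12) reduces to bounded terms at the two ends of $I$, and it has mean zero. Since $\pi$ is mixing along the cylinder, the right side of (12) tends to zero as $r\to\infty$. Thus $\pi(f\mathcal Lg)=\pi(g\mathcal L^*f)$, and in particular $\pi(\mathcal Lg)=0$.

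By the Markov property, $F=1+f_U$ depends on finitely many spins. Because $U$ is upstream, $\mathcal L\log F$ depends only on spins in $U$. Therefore

$$\pi(F\,\mathcal L\log F)=\pi[(1+f)\,\mathcal L\log F]=\pi(\log F\cdot\mathcal L^*f).$$

This is at most $e^{4\theta}\log(1+\max f)\sum_i\pi|\nabla_if|$ in absolute value. On the other hand, $\pi(\mathcal LF)=0$ and $z-1-\log z\ge(\sqrt z-1)^2$, so

$$-\pi(F\,\mathcal L\log F)=\sum_i\pi[r_i(\nabla_iF-F\,\nabla_i\log F)]\ge e^{-4\theta}\sum_i\pi[(\nabla_i\sqrt F)^2].$$

This proves (3). The last assertion follows by the symmetry $i\to-i$.

**Proof of Theorem 3.** Let $\Delta$ be the sum, over the $m$ chains, of the $\ell^1$ distances between the empirical and true distributions of $t$. The statistic takes at most $4n^2+1$ values, so Theorem 1 gives $E\Delta^2\le n^C/N$. Since $|t|\le2n^2$, the ratio $\pi_\theta/\pi_{\theta'}$ lies in $[e^{-4},e^4]$ whenever $|\theta-\theta'|\le n^{-2}$.

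Put $\eta_{0,j}=-\log c(\theta_j)$. At $\eta_0$, the score $N-\sum_{j,k}p_r(X_{kj},\eta_0)$ has stationary mean zero, so its absolute value is at most $N\Delta$. If $\Delta\le1/2$, the Cauchy–Schwarz inequality gives

$$\sum_{j,k}p_rp_{r+1}\ge e^{-4}\sum_{j,k}p_r^2\ge cN/m.$$

The same bound, with a smaller $c$, holds within distance 1 of $\eta_0$. The negative Hessian of $l$ has quadratic form $\sum_{j,k}\sum_{r<r'}p_rp_{r'}(\varphi_r-\varphi_{r'})^2$. So for $\varphi_1=0$ and $|\varphi|\le1$,

$$l(\eta_0+\varphi)-l(\eta_0)\le mN\Delta|\varphi|-cN|\varphi|^2/m^2.$$

By concavity, $|\hat\eta-\eta_0|\le Cm^3\Delta$ up to an additive constant, whenever this bound is less than 1.

With $\eta_0$ in place of $\hat\eta$, each summand of $\hat c(\theta)/c(\theta)$ is $\pi_\theta/\sum_r\pi_{\theta_r}\le e^4$, and the sum has stationary mean $N$. It therefore equals $N\{1+O(\Delta)\}$, uniformly in $\theta$. Using $\hat\eta$ changes its logarithm by at most $Cm^3\Delta$. Markov's inequality applied to $\Delta^2$ completes the proof.
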